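\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fr}[1]{\langle #1\rangle}
\DeclareMathOperator{\vol}{vol}

\title{\textbf{On the hardness of finding a small unimodular completion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A primitive $k\times n$ integer matrix $A$ can be completed to a unimodular matrix by $d=n-k$ new rows. Chen, Feng, Liu and Wu find such rows quickly, with entries at most $n^8\norm{A}$. We ask whether an efficient algorithm can do better on inputs that have a much smaller completion. Our results are for fixed $k,d\ge1$, with entries written in binary. For $k,d\ge2$ and $\eps>0$, it is NP-hard under randomized reductions to distinguish matrices having a completion with entries at most $\norm{A}^{\eps}$ from matrices for which the new rows must span a volume larger than $\norm{A}^{1-3/(k+2)-\eps}$. Volume $\norm{A}^{1+o(1)}$ is attainable in polynomial time, so the exponent is optimal as $k\to\infty$. Deciding whether there is a completion with entries below a given bound is NP-complete whenever $d\ge2$, already for a single row $(a_1,a_2,0)$. For a single row, however, a randomized polynomial-time algorithm finds entries of size $O(\mu^{1+\eps})$, where $\mu$ is the optimum.
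\end{abstract}

\section{Introduction}

Let $1\le k<n$ and $d=n-k$. A \emph{completion} of $A\in\Z^{k\times n}$ is a matrix $C\in\Z^{d\times n}$ such that $\det\binom{A}{C}=\pm1$, and $A$ is \emph{primitive} if it has a completion. We write $\norm{\cdot}$ for the largest absolute value of an entry, and put
\[
\mu(A)=\min\{\norm{C}: C\text{ is a completion of }A\},\qquad \vol(C)=\sqrt{\det(CC^{\mathrm T})}.
\]
If a completion $C$ has rows $c_1,\dots,c_d$, then
\begin{equation}\label{eq:vol}
1\le\vol(C)\le n^{d/2}\,\norm{c_1}\cdots\norm{c_d}\le n^{d/2}\,\norm{C}^d .
\end{equation}

Chen, Feng, Liu and Wu \cite[Theorem 2]{CFLW} give a fast Las Vegas algorithm that returns a completion with $\norm{C}\le n^8\norm{A}$. Some inputs need large rows: every completion of $(2,2\lambda+1,0,\dots,0)$ has a maximal minor of size at least $\lambda$. Other inputs have completions that are tiny compared with $\norm{A}$. We study how far an efficient algorithm can improve on the worst-case guarantee for such inputs. Only the new rows are measured, since the whole unimodular matrix always has norm at least $\norm{A}$.

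Throughout, $k$, $n$ and $\eps>0$ are fixed, implied constants may depend on them, and integers are written in binary.

\subsection{Main results}

Our first result is a lower bound.

\begin{thm}\label{thm:gap}
Fix $k\ge2$, $d\ge2$ and $\eps>0$, and let $\gamma=1-\frac{3}{k+2}$. There is a randomized reduction, running in expected polynomial time, that maps an instance of \textsc{Subset Sum} to a primitive $A\in\Z^{k\times n}$ with the following properties.
\begin{enumerate}
\item[(a)] If the instance is solvable, then $\mu(A)\le\norm{A}^{\eps}$.
\item[(b)] If it is not, then with probability at least $3/4$ every completion $C$ of $A$ has $\vol(C)>\norm{A}^{\gamma-\eps}$.
\end{enumerate}
\end{thm}

Thus a gap that is polynomial in $\norm{A}$, and so exponential in the input length, already occurs for $2\times4$ matrices. Exact minimization is hard even for $1\times3$ matrices, and here the reduction is deterministic.

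\begin{thm}\label{thm:exact}
Fix $k\ge1$ and $d\ge2$. Given a primitive $A\in\Z^{k\times n}$ and an integer $T$, it is NP-complete to decide whether $\mu(A)\le T$. For $(k,n)=(1,3)$ this holds even for rows of the form $(a_1,a_2,0)$.
\end{thm}

The following algorithms show the limits of these two theorems.

\begin{thm}\label{thm:alg}
Fix $k,d\ge1$ and $\eps>0$, and let $A\in\Z^{k\times n}$ be primitive.
\begin{enumerate}
\item[(a)] If $d=1$, a completion of norm $\mu(A)$ can be found in polynomial time.
\item[(b)] A completion with $d-1$ rows of norm $O(\log(2\norm{A}))$ and one row of norm $O(\norm{A})$ can be found in polynomial time. Its volume is $O(\norm{A}\log^{d-1}(2\norm{A}))$.
\item[(c)] If $k=1$, a randomized polynomial-time algorithm returns a completion which, with probability at least $2/3$, has norm $O(\mu(A)^{1+\eps})$.
\end{enumerate}
\end{thm}

Part (a) is immediate from Lenstra's algorithm \cite{Len83}, and part (b) is a variant of the method of \cite{CFLW}. Part (c) needs a new argument.

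\subsection{Implications}

A proposed completion can be checked in polynomial time, so Theorem~\ref{thm:gap} has the following consequence.

\begin{cor}
Fix $k,d\ge2$ and $\eps>0$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No randomized polynomial-time algorithm finds, with probability at least $2/3$ on every primitive $A\in\Z^{k\times n}$ with $\mu(A)\le\norm{A}^{\eps}$, a completion of volume at most $\norm{A}^{\gamma-\eps}$.
\end{cor}

Since $\gamma\to1$ as $k\to\infty$, this settles the approximability of the least volume under the same assumption. The ratio $\norm{A}^{1+o(1)}$ is attainable for every fixed shape, while for each $c<1$ and $d\ge2$ the ratio $O(\norm{A}^{c})$ is unattainable once $k$ is large. By \eqref{eq:vol}, the same holds for the product of the norms of the new rows.

For the largest entry, Theorem~\ref{thm:gap} and \eqref{eq:vol} exclude every guarantee of the form $\norm{C}=O(\mu(A)^{M}\norm{A}^{\gamma/d-\eps})$ with $M$ constant. The fixed shapes therefore fall into three classes.

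\begin{center}
\begin{tabular}{lll}
\toprule
Shape & Deciding $\mu(A)\le T$ & Norm attainable in randomized polynomial time\\
\midrule
$d=1$ & polynomial time & $\mu(A)$\\
$k=1$, $d\ge2$ & NP-complete & $O(\mu(A)^{1+\eps})$\\
$k\ge2$, $d\ge2$ & NP-complete & no polynomial in $\mu(A)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$\\
\bottomrule
\end{tabular}
\end{center}

In terms of lattice reduction, a nearly shortest basis is easy to find in fixed dimension, but the task becomes intractable in $\Z^4$ once two basis vectors are prescribed.

\subsection{Techniques}

The determinant of $\binom AC$ is a linear form in the maximal minors of $C$. By choosing $A$ we can force several minors of every small completion to take prescribed values. For Theorem~\ref{thm:gap}, the Pl\"ucker relation then produces a divisor of a given integer in a given residue class. Random extra coordinates reduce $\norm{A}$ without creating small completions, which drives the exponent towards $1$. For Theorem~\ref{thm:exact} there is no Pl\"ucker relation when $k=1$. We instead prescribe minors so close to their maximum that the new rows must lie near corners of the cube $[-T,T]^3$, where the equations reduce to a quadratic congruence.

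For a primitive vector $w\in\Z^n$ let $L(w)=\{x\in\Z^n:x\cdot w=0\}$. We use two standard descriptions of completions.

\begin{lem}\label{lem:basic}
\textup{(i)} Let $\pi:\Z^n\to\Z^d$ be linear and surjective, and let the rows of $A$ be a basis of its kernel. Then $A$ is primitive, and $C$ is a completion if and only if $\pi$ maps its rows to a basis of $\Z^d$. If $d\ge2$, then $\binom Ax$ is primitive if and only if the entries of $\pi(x)$ have gcd $1$.

\textup{(ii)} The completions of a primitive row $a$ are exactly the bases of the lattices $L(w)$ with $a\cdot w=1$. Up to sign, $w$ is the vector of cofactors of the completion.
\end{lem}

\begin{proof}
For (i), $\pi$ identifies $\Z^d$ with the quotient of $\Z^n$ by the rows of $A$. For (ii), $a\cdot w=1$ gives $\Z^n=\Z a\oplus L(w)$. Conversely, the cofactor vector $w$ of a completion has $a\cdot w=\pm1$. The rows of the completion lie in $L(w)$ and generate $\Z^n$ together with $a$, so they generate $L(w)$.
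\end{proof}

By a \emph{reduced} basis we mean an LLL-reduced basis \cite{LLL}, which can be computed in polynomial time. A reduced basis $b_1,\dots,b_r$ of $L\subseteq\Z^n$ satisfies $\prod_i\norm{b_i}=O(\det L)$ and $\max_i\norm{b_i}=O(\lambda_r(L))$, where $\lambda_i$ denotes the successive minima. By Cramer's rule, the first bound gives
\begin{equation}\label{eq:coeff}
|z_i|\,\norm{b_i}=O\Big(\Big\|\sum_jz_jb_j\Big\|\Big).
\end{equation}
The second bound and the transference inequality $\lambda_r(L)\lambda_1(L^*)\le r$ for the dual lattice $L^*$ \cite{Ban} give the following.

\begin{lem}\label{lem:transfer}
If $L^*$ has no nonzero vector of norm at most $\delta$, then a reduced basis of $L$ has entries $O(1/\delta)$.
\end{lem}

\subsection{Related work}

The closest work is \cite{CFLW}, which combines random rows with Storjohann's determinant reduction \cite{Sto}. Magliveras, van Trung and Wei \cite{MTW} also compute completions in polynomial time, with explicit formulas for $k=1$ and $k=n-1$. The size bounds of these algorithms are in terms of the input, not of the optimum. Forst and Fukshansky \cite{FF} study the number of completions of a fixed matrix with entries at most $T$, as $T\to\infty$.

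Hardness is known for related problems in unbounded dimension. Majewski and Havas \cite{MH} proved it for smallest extended gcd multipliers, R\"ossner and Seifert \cite{RS} for their approximation, and Bl\"omer and Seifert \cite{BS} for short lattice bases. In fixed dimension, the multiplier problem is solved exactly by \cite{Len83}, and the basis problem within a constant factor by \cite{LLL}. We know of no earlier hardness result for completions in fixed dimension.

Manders and Adleman \cite{MA} proved that the existence of a small root of a quadratic congruence is NP-complete. Lemma~\ref{lem:qc} is a variant of their theorem with an odd modulus, and it uses their Chinese remainder encoding. Divisors of $N$ in a coprime residue class can be found in polynomial time when the modulus exceeds $N^{1/4+\eps}$ \cite{Len84,CHN}. Lemma~\ref{lem:div} concerns smaller moduli. It adapts a folklore encoding of \textsc{Subset Sum} by products of randomly found primes, usually stated for divisors in an interval. We claim no novelty for the ideas in these two lemmas. The treatment of large primes in Lemma~\ref{lem:row} is a simple case of Ekedahl's sieve \cite{Eke}.

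\medskip\noindent\textbf{Roadmap.}
Sections~\ref{sec:gap} and~\ref{sec:exact} contain the two reductions. Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:disc} states what remains open.

\section{Proof of Theorem \ref{thm:gap}}\label{sec:gap}

An instance of \textsc{Subset Sum} consists of positive integers $b_1,\dots,b_h$ and a target $b$ with $0\le b\le\sum_ib_i$. It is solvable if some subset of the $b_i$ has sum $b$. We first turn it into a question about divisors.

\begin{lem}\label{lem:div}
In expected polynomial time one can compute positive integers $N,m,r$ with $r<m$, such that the instance is solvable if and only if $N$ has a positive or negative divisor congruent to $r$ modulo $m$. The modulus $m$ can be made larger than any given constant.
\end{lem}

\begin{proof}
Take a large $m=3^e$ with $3^{e-1}>\sum_ib_i$. For moduli $m$ that are powers of $3$, every residue class coprime to $m$ contains $\Omega(m^2/\log m)$ primes in $(m^3,2m^3]$. This follows from the prime number theorem for prime-power moduli of Gallagher \cite{Gal}; see also \cite[Theorem 3.5]{BaSh}. The class has $m^2$ members in this interval. Hence random sampling and primality testing \cite{AKS} find primes $p_i\equiv4^{b_i}\pmod m$ in expected polynomial time.

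Let $N=p_1\cdots p_h$ and $r=4^b\bmod m$. Negative divisors of $N$ are $-1$ modulo $3$, so they are not congruent to $r$. The positive divisors are the products $\prod_{i\in I}p_i$. Since $4$ has order $3^{e-1}$ modulo $m$, such a product is congruent to $r$ exactly when $\sum_{i\in I}b_i=b$.
\end{proof}

\subsection{The case of $d=2$}

Here $n=k+2$. We may assume $\eps<\gamma$. Choose a constant integer $J\ge1/\eps$ with $(\gamma-\eps)(1/\gamma+6/J)\le1$, and put
\[
V=(mN)^J,\qquad t=5mV,\qquad s=t^{n-1},\qquad Q=tNs-1.
\]
Choose $u_5,\dots,u_n$ independently and uniformly from $\{0,\dots,Q-1\}$; there are none if $k=2$. Define two linear forms on $\Z^n$ by
\[
\kappa(x)=x_1+t(mx_2+rx_3),\qquad \ell(x)=-Qx_3+sx_4+\sum_{j=5}^nu_jx_j .
\]
The map $\pi=(\kappa,\ell)$ is onto $\Z^2$, because it sends the first unit vector to $(1,0)$ and $\gcd(Q,s)=1$.

We build a basis of $\ker\pi$ as follows. Compute a reduced basis of
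\[
L=\Big\{(x_4,\dots,x_n)\in\Z^{k-1}: sx_4+\sum_{j\ge5}u_jx_j\equiv0\pmod Q\Big\}.
\]
Extend each of its $k-1$ vectors to a vector $x\in\ker\pi$: determine $x_3$ by $\ell(x)=0$, set $x_2=-\lfloor rx_3/m\rfloor$, and determine $x_1$ by $\kappa(x)=0$. Then
\begin{equation}\label{eq:lift}
|x_2|\le|x_3|\le k\,\norm{(x_4,\dots,x_n)},\qquad |x_1|<tm .
\end{equation}
Let $A$ consist of these rows and the row $(-tm,1,0,\dots,0)$. The last row generates the vectors of $\ker\pi$ with $x_4=\dots=x_n=0$. So the rows of $A$ are a basis of $\ker\pi$, and $\norm{A}\ge tm\ge V$. By Lemma~\ref{lem:basic}, $A$ is primitive, and two rows $x,y$ complete it if and only if
\begin{equation}\label{eq:det}
\kappa(x)\ell(y)-\kappa(y)\ell(x)=\pm1 .
\end{equation}

\begin{lem}\label{lem:size}
For large $m$, we have $\norm{A}^{\gamma-\eps}\le V$ with probability at least $17/20$.
\end{lem}

\begin{proof}
The dual of $L$ is $\Z^{k-1}+\Z\,(s,u_5,\dots,u_n)/Q$. Let $\eta=Q^{-1/(k-1)}/20$, and write $\fr{\cdot}$ for the distance to the nearest integer. A nonzero dual vector of norm at most $\eta$ gives a residue $c\not\equiv0\pmod Q$ with
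\[
\fr{cs/Q}\le\eta\quad\text{and}\quad\fr{cu_j/Q}\le\eta\quad(5\le j\le n).
\]
Since $s$ is invertible modulo $Q$, at most $2\eta Q$ nonzero residues satisfy the first condition. Fix one of them and let $g=\gcd(c,Q)$. The number $\fr{cs/Q}$ is a nonzero multiple of $g/Q$, so $g/Q\le\eta$. Each $cu_j/Q$ is uniform on the multiples of $g/Q$ modulo $1$, so it satisfies its condition with probability at most $2\eta+g/Q\le3\eta$. A short dual vector therefore exists with probability at most
\[
2\eta Q(3\eta)^{k-2}\le Q(3\eta)^{k-1}\le3/20 .
\]
If there is none, Lemma~\ref{lem:transfer} and \eqref{eq:lift} give $\norm{A}=O(tm+Q^{1/(k-1)})$. We have $Q<Nt^n$ and $1<n/(k-1)=1/\gamma\le4$. Hence $\norm{A}=O((mN)^5V^{1/\gamma})$, which is at most $V^{1/\gamma+6/J}$ for large $m$. The claim follows from the choice of $J$.
\end{proof}

\begin{lem}\label{lem:yes}
If the instance is solvable, then $\mu(A)\le\norm{A}^{\eps}$.
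\end{lem}

\begin{proof}
By the proof of Lemma~\ref{lem:div}, $N=pq$ with $p,q>0$ and $p=r+mc$, where $0\le c\le N$. Take
\[
x=(1,0,0,-q,0,\dots,0),\qquad y=(0,c,1,0,0,\dots,0).
\]
Then $\pi(x)=(1,-sq)$ and $\pi(y)=(tp,1-tNs)$, so the left side of \eqref{eq:det} is $1-tNs+tpsq=1$. The entries are at most $N\le V^{1/J}\le\norm{A}^\eps$ in absolute value.
\end{proof}

\begin{lem}\label{lem:no}
If the instance is not solvable and $m$ is large, then with probability at least $9/10$ no completion of $A$ has volume at most $V$.
\end{lem}

\begin{proof}
Replacing a completion by a reduced basis of its row lattice gives a completion of the same volume. So it suffices to consider independent pairs $x,y\in\Z^n$ that have volume at most $V$ and satisfy $\norm{x}\,\norm{y}=O(V)$. Splitting $\norm{x}$ into dyadic ranges shows that there are $O(V^n\log V)$ such pairs. For each pair put
\[
z=\kappa(x)y-\kappa(y)x .
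\]
This vector does not depend on $u_5,\dots,u_n$, and \eqref{eq:det} reads $\ell(z)=\pm1$.

Suppose first that $z_j\ne0$ for some $j\ge5$. Given the other random coefficients, at most two values of $u_j$ give $\ell(z)=\pm1$. As $Q\ge Nm^nV^n$, the probability that some pair of this kind is a completion is
\[
O\Big(\frac{V^n\log V}{Q}\Big)=O\Big(\frac{\log(mN)}{Nm^n}\Big),
\]
which is below $1/10$ for large $m$.

Suppose now that $z_j=0$ for all $j\ge5$. We show that such a pair is never a completion. Otherwise, after exchanging $x$ and $y$ if necessary,
\begin{equation}\label{eq:z}
(1-tNs)z_3+sz_4=1 .
\end{equation}
Let $\hat x=(x_1,\,mx_2+rx_3,\,x_3,\,x_4)$, define $\hat y$ likewise, and put $w_{ij}=\hat x_i\hat y_j-\hat x_j\hat y_i$. The $2\times2$ minors of $\binom xy$ are at most $V$ in absolute value, so $|w_{ij}|\le2mV=2t/5$. Since $\kappa(x)=\hat x_1+t\hat x_2$,
\[
z_3=w_{13}+tw_{23},\qquad z_4=w_{14}+tw_{24}.
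\]
In particular $|z_3-1|<s$. Reducing \eqref{eq:z} modulo $s$ gives $z_3=1$, and then $z_4=tN$. Reducing these two equations modulo $t$ gives
\[
w_{13}=1,\qquad w_{23}=0,\qquad w_{14}=0,\qquad w_{24}=N .
\]
The Pl\"ucker relation $w_{12}w_{34}-w_{13}w_{24}+w_{14}w_{23}=0$ now says that $w_{12}w_{34}=N$. Moreover $\hat x_2\equiv r\hat x_3$ and $\hat y_2\equiv r\hat y_3$ modulo $m$, so $w_{12}\equiv rw_{13}=r$. By Lemma~\ref{lem:div} the instance is solvable, a contradiction.
\end{proof}

Lemma~\ref{lem:yes} is part (a) of Theorem~\ref{thm:gap} for $d=2$. Lemmas~\ref{lem:size} and~\ref{lem:no} give part (b), since $3/20+1/10=1/4$.

\subsection{The case of $d>2$}

Append $d-2$ zero columns to the matrix $A$ constructed above, and call the result $A'$. If $C_0$ completes $A$, then the block diagonal matrix $C_0\oplus I_{d-2}$ completes $A'$. This gives (a).

Conversely, unimodular row operations bring any completion $C$ of $A'$ to the form
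\[
\begin{pmatrix}C_0&0\\ X&Y\end{pmatrix},\qquad Y\in\Z^{(d-2)\times(d-2)},
\]
without changing its volume. Then $\det\binom{A}{C_0}\det Y=\pm1$, so $C_0$ completes $A$ and $\det Y=\pm1$. Up to sign, the maximal minors of $C_0$ occur among those of $C$. The Cauchy--Binet formula gives $\vol(C)\ge\vol(C_0)$, and (b) follows.\qed

\section{Proof of Theorem \ref{thm:exact}}\label{sec:exact}

The problem is in NP, since a completion of norm at most $T$ is a certificate. For hardness we start from \textsc{Partition}: given positive integers $b_1,\dots,b_h$, decide whether $\sum_i\pm b_i=0$ for some choice of signs.

\begin{lem}\label{lem:qc}
In polynomial time one can compute an odd $N\ge16$, an integer $\theta$ coprime to $N$, and an integer $F$ with $0\le F\le N/8$, such that the instance is solvable if and only if some integer $f$ satisfies
\begin{equation}\label{eq:qc}
f^2\equiv\theta^2\pmod N,\qquad 0\le f\le F .
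\end{equation}
\end{lem}

\begin{proof}
Put $B=4\sum_ib_i$. Let $q_i$ be the least power of the $i$-th odd prime with $q_i\ge4hB$. Of two consecutive integers at least one is coprime to $q_i$, so we can choose $c_i$ coprime to $q_i$ with $|c_i/q_i-b_i/B|\le1/q_i$. Set
\[
N=\prod_iq_i,\qquad\theta_i=c_iN/q_i,\qquad\theta=\sum_i\theta_i,\qquad F=\lfloor N/(2B)\rfloor .
\]
Modulo $q_i$, the number $\theta_i$ is a unit and the other $\theta_j$ vanish. So $\theta$ is coprime to $N$, and the square roots of $\theta^2$ modulo $N$ are the sums $\sum_i\pm\theta_i$. For each choice of signs,
\[
\Big|\frac1N\sum_i\pm\theta_i-\frac1B\sum_i\pm b_i\Big|\le\frac1{4B}.
\]
Hence all these roots lie in $(-N/2,N/2)$. Such a root has absolute value at most $N/(4B)$ if $\sum_i\pm b_i=0$, and at least $3N/(4B)$ otherwise.
\end{proof}

\subsection{The case of $(k,n)=(1,3)$}

The function $\phi(f)=(N+f)(N-2f)=N^2-Nf-2f^2$ is decreasing for $f\ge0$. Let $R_1$ be the integer with
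\[
R_1\equiv-2\theta^2\pmod N,\qquad\phi(F)-N<R_1\le\phi(F),
\]
and let $R_2=R_1-N$. Since $\phi(N/8)=\frac{27}{32}N^2$ and $N\ge16$,
\begin{equation}\label{eq:R}
\tfrac{25}{32}N^2<R_1\le N^2,\qquad R_2>0,\qquad\phi(F+1)<R_1 .
\end{equation}

\begin{lem}\label{lem:system}
Condition \eqref{eq:qc} can be satisfied if and only if there are nonnegative integers $e,f,e_1,f_1,e_2,f_2$ with
\begin{equation}\label{eq:system}
e+f+e_j+f_j=2N,\qquad ef_j+fe_j=R_j\qquad(j=1,2).
\end{equation}
\end{lem}

\begin{proof}
Assume \eqref{eq:system}. Subtracting the equations for $j=2$ from those for $j=1$ gives $(e-f)(f_1-f_2)=N$. The system is symmetric under exchanging $(e,e_1,e_2)$ with $(f,f_1,f_2)$, so we may assume that $g=e-f$ is a positive divisor of $N$. Then
\[
R_1\le e(e_1+f_1)=(f+g)(2N-g-2f)\le(2N+g)^2/8 .
\]
If $g\le N/2$, this contradicts \eqref{eq:R}. So $g=N$, and the first inequality reads $R_1\le\phi(f)$. By \eqref{eq:R}, $f\le F$. Finally,
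\begin{equation}\label{eq:f1}
R_1=Nf_1+f(N-2f).
\end{equation}
Thus $-2\theta^2\equiv-2f^2\pmod N$, and \eqref{eq:qc} holds because $N$ is odd.

Conversely, let $f$ satisfy \eqref{eq:qc}. Then \eqref{eq:f1} defines an integer $f_1$. We have $f_1\ge1$ because $f(N-2f)\le N^2/8<R_1$, and $f_1\le N-2f$ because $R_1\le\phi(f)$. Now $e=N+f$, $e_1=N-2f-f_1$, $e_2=e_1+1$ and $f_2=f_1-1$ give a solution of \eqref{eq:system}.
\end{proof}

Put $T=9N^2$ and $M_j=2T^2-2NT+R_j$, so that $0<M_j\le2T^2$. We have $M_1-M_2=N$ and $M_1\equiv-2\theta^2\pmod N$, so $M_1$ and $M_2$ are coprime. Compute integers $a_1,a_2$ with
\[
a_1M_2-a_2M_1=1,\qquad a_1>4T^2 .
\]
The inequality is arranged by adding a multiple of $(M_1,M_2)$ to any solution of the equation.

\begin{prop}\label{prop:three}
The row $a=(a_1,a_2,0)$ satisfies $\mu(a)\le T$ if and only if \eqref{eq:system} has a solution in nonnegative integers.
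\end{prop}

\begin{proof}
For rows $x,y$ put $D_j=x_jy_3-x_3y_j$. The matrix with rows $a,x,y$ has determinant $a_1D_2-a_2D_1$. If
\begin{equation}\label{eq:rows}
x=(T-f_1,\;T-f_2,\;-(T-f)),\qquad y=(T-e_1,\;T-e_2,\;T-e),
\end{equation}
then
\begin{equation}\label{eq:minors}
D_j-M_j=T(2N-e-f-e_j-f_j)+(ef_j+fe_j-R_j).
\end{equation}
So a solution of \eqref{eq:system} gives $D_j=M_j$, and hence a completion of norm at most $T$.

Conversely, let $x,y$ be a completion of norm at most $T$. Negating rows, we may assume $x_3\le0\le y_3$. Negating the first two entries of both rows if necessary, we may also assume that the determinant is $1$. Then $a_1(D_2-M_2)=a_2(D_1-M_1)$, so $a_1$ divides $D_1-M_1$. As $|D_1-M_1|\le4T^2<a_1$, we get $D_1=M_1$ and $D_2=M_2$.

The products $x_jy_3$ and $-x_3y_j$ are each at most $T^2$ and sum to $M_j$, so each is at least $T(T-2N)>0$. Therefore $x_j$, $y_j$, $-x_3$ and $y_3$ all lie in $[T-2N,T]$. In other words, \eqref{eq:rows} holds with all six variables in $[0,2N]$. The last bracket of \eqref{eq:minors} then has absolute value at most $8N^2<T$. Both brackets must vanish, which is \eqref{eq:system}.
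\end{proof}

Together with Lemmas~\ref{lem:qc} and~\ref{lem:system}, this proves Theorem~\ref{thm:exact} for $(k,n)=(1,3)$.

\subsection{The general case}

Let $a$ and $T$ be as above, and put $W=d!\,T^d$. Extend $a$ to $a'\in\Z^{d+1}$ by setting $a_i=2+W\sum_{j<i}|a_j|$ for $4\le i\le d+1$. We claim that $\mu(a')\le T$ if and only if $\mu(a)\le T$.

If $C_0$ completes $a$, then $C_0\oplus I_{d-2}$ completes $a'$. Conversely, let $C$ complete $a'$ with $\norm{C}\le T$. By Lemma~\ref{lem:basic}, its rows are a basis of $L(w')$, where $a'\cdot w'=1$ and $\norm{w'}\le W$. If the last nonzero entry of $w'$ had index at least $4$, we would have $|a'\cdot w'|\ge2$. So $w'=(w,0,\dots,0)$ with $w\in\Z^3$ and $a\cdot w=1$.

The projections of the rows of $C$ to the first three coordinates generate $L(w)$. Hence the cube $[-T,T]^3$ contains two independent vectors of $L(w)$. Choose such a pair $x,y$ spanning the least area. The triangle with vertices $0,x,y$ lies in the cube, and by minimality it contains no other lattice point. So $x,y$ is a basis of the planar lattice $L(w)$, and therefore a completion of $a$. This proves the claim.

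Finally, for $k>1$ take $A=a'\oplus I_{k-1}$. A matrix completes $A$ exactly when its first $d+1$ columns complete $a'$, so $\mu(A)=\mu(a')$.\qed

\section{Unimodular matrix completion}\label{sec:alg}

We now prove Theorem~\ref{thm:alg}. If $d=1$, the determinant is linear in the new row. Minimizing its norm is then an integer linear program in a fixed number of variables, which is solvable in polynomial time \cite{Len83}. This is part (a).

\subsection{Completion with one large row}

As in \cite{CFLW}, we append rows that preserve primitivity and then shorten the last row by rounding. The appended rows can be much smaller than $\norm{A}$.

\begin{lem}\label{lem:row}
If $A$ is primitive and $d\ge2$, then $\binom Ax$ is primitive for some $x\in\{0,\dots,\lambda-1\}^n$, where $\lambda=O(\log(2\norm{A}))$.
\end{lem}

\begin{proof}
The lattice of integer vectors orthogonal to the rows of $A$ has determinant $O(\norm{A}^k)$, so a reduced basis of it has entries $O(\norm{A}^k)$. This basis defines a map $\pi$ as in Lemma~\ref{lem:basic}. Let $\psi:\Z^n\to\Z^2$ consist of its first two coordinates. It is enough to find $x$ such that no prime divides $\psi(x)$. Take $x$ uniformly at random.

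Since $\psi$ is surjective, it has rank $2$ modulo every prime $p$. Thus $p$ divides $\psi(x)$ with probability at most $(\lceil\lambda/p\rceil/\lambda)^2$. The primes $p\le\lambda$ contribute at most
\[
\sum_{p\le\lambda}(1/p+1/\lambda)^2\le0.46+O(\log\lambda/\lambda).
\]

Write $\psi(x)=\sum_jx_jv_j$, with the coordinates ordered so that $\Delta=\det(v_1,v_2)\ne0$. There are $O(\log(2\norm{A}))$ primes $p>\lambda$ dividing $\Delta$, and each contributes at most $\lambda^{-2}$.

For the remaining primes consider $D=\det(v_1,\psi(x))$. It does not depend on $x_1$, and its coefficient of $x_2$ is $\Delta$, so it vanishes with probability at most $1/\lambda$. Fix $x_2,\dots,x_n$ with $D\ne0$. A prime dividing $\psi(x)$ is one of the $O(\log(2\lambda\norm{A}))$ prime factors of $D$. If $p>\lambda$ and $p\nmid\Delta$, then $v_1\not\equiv0\pmod p$, so $p$ divides $\psi(x)$ for at most one value of $x_1$.

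The total failure probability is at most $0.46+O(\log(2\lambda\norm{A})/\lambda)$. This is below $1$ when $\lambda$ is a large constant multiple of $\log(2\norm{A})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(b)]
Apply Lemma~\ref{lem:row} $d-1$ times, each time searching the $\lambda^n$ candidates exhaustively. The result is a primitive $(n-1)\times n$ matrix $A'$ of norm $O(\norm{A})$. Compute any completing row with the extended gcd algorithm. Its Euclidean distance from the real row space of $A'$ is $1/\vol(A')\le1$. Subtract an integer combination of the rows of $A'$ so that its projection to that space has all coefficients in $[-1/2,1/2]$, as in Babai's rounding \cite{Bab}. The resulting row has norm $O(\norm{A})$.
\end{proof}

\subsection{Completion of a single row}

By Lemma~\ref{lem:basic}, we must find a solution of $a\cdot w=1$ for which $L(w)$ has a short basis. The next proposition shows that a good solution is never isolated: in every direction that is not too long, a nearly as good solution lies within boundedly many steps. Its proof imitates the Vandermonde argument for the independence of eigenvectors.

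\begin{prop}\label{prop:line}
Fix an integer $K\ge1$. Let $a,w,v\in\Z^n$ satisfy $a\cdot w=1$, $a\cdot v=0$ and $\norm{v}\le\norm{w}$. If $L(w)$ has a basis of norm at most $T$, then for some $t\in\{1,\dots,K\}$ every reduced basis of $L(w+tv)$ has norm $O(T^{1+n/K})$. The implied constant depends only on $n$ and $K$.
\end{prop}

\begin{proof}
Recall that $\fr{\sigma}$ is the distance from $\sigma\in\R$ to $\Z$. We first note that
\begin{equation}\label{eq:good}
\text{if $\sigma w$ is within $\eta<1/(nT)$ of $\Z^n$, then $\fr{\sigma}\norm{w}\le\eta$.}
\end{equation}
Indeed, let $q\in\Z^n$ satisfy $\norm{q-\sigma w}\le\eta$. For each vector $x$ of the given basis, $|x\cdot q|\le nT\eta<1$. So $q$ is orthogonal to $L(w)$, and hence $q\in\Z w$.

By Lemma~\ref{lem:basic}, $\norm{w}=O(T^{n-1})$. Put
\[
G=3nT(K+2)!,\qquad B=\big\lceil(G\norm{w})^{1/K}\big\rceil,\qquad\delta=\frac1{GK^{K+1}B},
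\]
so that $1/\delta=O(T^{1+n/K})$. Each $w_t=w+tv$ is primitive, as $a\cdot w_t=1$. By Lemma~\ref{lem:transfer}, it suffices to show that some $L(w_t)^*$ has no nonzero vector of norm at most $\delta$.

Suppose otherwise. The lattice $L(w_t)^*$ is the orthogonal projection of $\Z^n$ along $w_t$. So for $t=1,\dots,K$ there are $q_t\in\Z^n\setminus\Z w_t$ and $s_t\in\R$ with $\norm{q_t-s_tw_t}\le\delta$. By the pigeonhole principle there are integers $c_1,\dots,c_K\in[-B,B]$, not all zero, such that the numbers
\[
\sigma_j=\sum_{t=1}^Kt^jc_ts_t\qquad(0\le j\le K)
\]
satisfy $\fr{\sigma_K}\le B^{-K}$. Thus $\fr{\sigma_K}\norm{w}\le1/G$.

For $0\le j<K$, the vector
\[
\sigma_jw+\sigma_{j+1}v=\sum_tt^jc_ts_tw_t
\]
is within $K^KB\delta=1/(KG)$ of $\Z^n$. As $\norm{v}\le\norm{w}$, the vector $\sigma_jw$ is within $\fr{\sigma_{j+1}}\norm{w}+1/(KG)$ of $\Z^n$. Since $2/G<1/(nT)$, descending induction with \eqref{eq:good} gives
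\[
\fr{\sigma_j}\norm{w}\le\frac1G+\frac{K-j}{KG}\le\frac2G\qquad(0\le j\le K).
\]

Choose $t$ with $c_t\ne0$. Let $P(X)=\sum_jP_jX^j$ be the product of $X-u$ over $u\in\{1,\dots,K\}\setminus\{t\}$, and let $h=P(t)c_t$. Then
\[
hs_t=\sum_jP_j\sigma_j,\qquad\sum_j|P_j|\le(K+1)!,\qquad0<|h|\le K^KB .
\]
Using $\norm{w_t}\le(K+1)\norm{w}$, the distance from $hq_t$ to $\Z w_t$ is at most
\[
|h|\delta+\fr{hs_t}\norm{w_t}\le\frac1G+\frac{2(K+1)(K+1)!}{G}<1 .
\]
Hence $hq_t\in\Z w_t$. Since $w_t$ is primitive, $q_t\in\Z w_t$, a contradiction.
\end{proof}

It therefore suffices to sample solutions of $a\cdot w=1$ at every scale. The constants $c_1,c_2$ below depend only on $n$ and $\eps$.

\medskip\noindent\textbf{Algorithm 1} (Completion of a primitive row $a$).
\begin{enumerate}
\item Compute a reduced basis $b_1,\dots,b_{n-1}$ of $L(a)$. By \cite{Len83}, compute an integer solution $w_0$ of $a\cdot w_0=1$ of least norm. Write
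\[
S_R=\Big\{\sum_iz_ib_i: z_i\in\Z,\ |z_i|\le R/\norm{b_i}\Big\}.
\]
\item For each $R=1,2,4,\dots$ up to $c_1\norm{a}^{n-1}$, repeat the following $c_2$ times: draw $w'$ uniformly from $w_0+S_R$, and compute a reduced basis of $L(w')$.
\item Return the basis of least norm found.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(c)]
The algorithm runs in polynomial time, and by Lemma~\ref{lem:basic} it always returns a completion. Let $T=\mu(a)$ and $K=\lceil n/\eps\rceil$. Choose $w$ with $a\cdot w=1$ such that $L(w)$ has a basis of norm $T$. Part (b) gives $T=O(\norm{a})$, so $\norm{w}=O(\norm{a}^{n-1})$.

Call a solution $w'$ \emph{good} if the reduced bases of $L(w')$ satisfy the bound of Proposition~\ref{prop:line}, which is $O(T^{1+\eps})$. Put $R_0=\norm{w}/n$. Every $v\in S_{R_0}$ has $\norm{v}\le\norm{w}$, so $w+tv$ is good for some $t\le K$. One value of $t$ serves at least $|S_{R_0}|/K$ of these vectors $v$, and it gives that many distinct good solutions.

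Each of these solutions is within $(K+2)\norm{w}$ of $w_0$. By \eqref{eq:coeff}, they all lie in $w_0+S_R$ for some power of two $R=O(\norm{w})$. The algorithm tries this $R$ if $c_1$ is large enough. Since $R/R_0=O(1)$, we have $|S_R|=O(|S_{R_0}|)$. So each draw at this scale is good with probability bounded below by a positive constant. A suitable $c_2$ makes the success probability at least $2/3$.
\end{proof}

\section{Discussions}\label{sec:disc}

\subsection{The case of $k\ge2$}

For the volume, the lower exponent $1-3/(k+2)$ and the upper exponent $1$ meet only as $k\to\infty$. We have not determined the best exponent for an individual $k$. For the largest entry, our bounds leave the best approximation exponent between $\gamma/d$ and $1$. A polynomial-time algorithm that always finds entries of size $\norm{A}^{1/d+o(1)}$ would close this gap for large $k$.

The reduction uses randomness twice, to find the primes $p_i$ and to choose the coefficients $u_j$. Only the first use occurs for $k=2$. We do not know how to remove it.

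\subsection{The case of $k=1$}

Proposition~\ref{prop:line} explains why one row behaves differently. Every solution of the linear equation $a\cdot w=1$ is the cofactor vector of a completion, and an optimal solution is accompanied by many nearly optimal ones. For $k,d\ge2$ the minors must also satisfy the Pl\"ucker relations, which is what Theorem~\ref{thm:gap} exploits. Whether a single row can be completed within a constant factor of the optimum, in polynomial time for fixed $n$, is left open.

\end{document}
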